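# Loss of the grouping effect under deflation in sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified sparse canonical correlation analysis (SCCA) model maximizes a cross-covariance under L1 and L2 constraints, and further components are obtained by deflation. Liu, Long and Shen showed that its first component gives similar weights to highly correlated variables. We ask whether this grouping effect survives deflation, and find that deflation reverses it. For every rank-one cross-covariance, the gap between the weights of two variables never shrinks before the pair is split. For all but countably many L1 budgets $c$, a nonzero gap grows geometrically. For orthogonal groups among many irrelevant variables, we determine the limiting components of the usual deflation. If a recovered group has a weight above $2/c$, the algorithm comes to repeat one group, changing its sign and soft-thresholding it at $2/c$ each time. This threshold is sharp. A relative difference $\delta$ within the group leaves a single variable after order $\log(1/\delta)$ components. With one $Y$ variable and $c>2$, the collapse is permanent and occurs even on pure noise. Deflating in sample space restores the grouping effect for all components at once.

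## I. Introduction

Canonical correlation analysis (CCA) [1] relates two data matrices $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$ through a linear combination of the columns of each. When $p$ exceeds $n$, as in imaging genetics, the weights are usually required to be sparse. A common method is the penalized matrix decomposition of Witten, Tibshirani and Hastie [2], which Liu, Long and Shen [3] call the simplified SCCA.

In [3], this model is shown to have a grouping effect like that of the elastic net [4]: highly correlated variables receive nearly equal weights. The same paper gives two deflation algorithms for further components, one of them from [2], and justifies them in a limit where the L1 constraints are dropped. Together, these contributions raise a question. *Do the later components also keep groups together?*

Deflation is known to be delicate under sparsity. It can reintroduce earlier components [5] and create artifacts in noise-free data [6], and worst-case obstacles are given in [7], [8]. Upper bounds on the accumulated error are available for sparse factor regression [9] and for inexact principal component analysis [10]. To our knowledge, no earlier work treats the grouping effect beyond the first component, or determines the sequence that the algorithm of [2] returns once it goes wrong.

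This paper makes four contributions.

- For rank-one data, we prove that both algorithms of [3] widen the gaps between weights (Theorem III.3), and that one variable can capture all later components (Theorem III.4). These results involve no asymptotics.
- For grouped signals of any rank in high dimensions, we find the limiting components, the sharp condition for collapse, and the order of the collapse time (Theorem IV.2).
- For arbitrary signals on fewer than $c^2/4$ variables that stand out from isotropic noise, we show that the algorithm never leaves those variables. All but boundedly many steps amplify differences (Theorem IV.3).
- We show that deflation in sample space satisfies the bound of [3] summed over all components (Proposition V.1).

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max(t,0)$, and $P_u=uu^{\rm T}/\|u\|^2$. Soft-thresholding, $S(a,t)=\operatorname{sign}(a)(|a|-t)_+$, acts on each entry. With $\{t\}$ the fractional part of $t$, we put $\varphi(t)=\{t\}(1-\{t\})$.

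## II. Sparse CCA model and deflation

Fix budgets $c>1$ and $c_2\ge1$, and let
$$\mathcal U=\{u:\|u\|\le1,\ \|u\|_1\le c\},\qquad \mathcal V=\{v:\|v\|\le1,\ \|v\|_1\le c_2\}.$$
For a matrix $M$, the simplified SCCA problem is
$$\max_{u\in\mathcal U,\ v\in\mathcal V}\ u^{\rm T}Mv.\tag{1}$$

With $a=Mv\neq0$ fixed, an optimal $u$ is given by [2, Lemma 2.2] and its extension [3, Lemma IV.1], which we restate. Define
$$\lambda=\min\{t\ge0:\|S(a,t)\|_1\le c\|S(a,t)\|\},\qquad \alpha=\|S(a,\lambda)\|.\tag{2}$$
If $\alpha>0$, then $u=S(a,\lambda)/\alpha$. If $\alpha=0$, then $k>c^2$ entries of $a$ share the largest magnitude $\lambda$, and $u_i=(c/k)\operatorname{sign}(a_i)$ on these entries and zero elsewhere. In both cases
$$a=\alpha u+\lambda s,\qquad a^{\rm T}u=\alpha+c\lambda,\tag{3}$$
where $\|s\|_\infty\le1$ and $s_i=\operatorname{sign}(u_i)$ when $u_i\ne0$. If $\lambda>0$, then $\|u\|_1=c$.

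Let $M=X^{\rm T}Y$, where the columns $x_i$ of $X$ are standardized and $\rho_{ij}=x_i^{\rm T}x_j$. For weights of equal sign, the proof of [3, Theorem III.2] gives the grouping bound
$$\alpha^2(u_i-u_j)^2\le2\Lambda^2(1-\rho_{ij}),\qquad \Lambda=\max_{v\in\mathcal V}\|Yv\|.\tag{4}$$

To obtain several components, start from a positive multiple $M_0$ of $X^{\rm T}Y$. Stage $r$ takes a global solution $(u_r,v_r)$ of (1) for $M_{r-1}$, with $u_r$ as above. We denote its value by $d_r$, and the quantities in (3) by $\alpha_r,\lambda_r,s_r$. The matrix is then updated by one of two rules [3, Algorithms 8 and 9]:
$$M_r=M_{r-1}-P_{u_r}M_{r-1}P_{v_r}\qquad\text{(covariance deflation)},\tag{5}$$
$$M_r=(I-P_{u_r})M_{r-1}(I-P_{v_r})\qquad\text{(data deflation)}.\tag{6}$$
Rule (5) is the one used in [2]. The budgets are the same at every stage, and the algorithm stops when $M_r=0$. We identify $(u_r,v_r)$ with $(-u_r,-v_r)$.

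Stage $r$ *splits* the pair $i,j$ if $\operatorname{sign}(u_{r,i})\ne\operatorname{sign}(u_{r,j})$, where $\operatorname{sign}(0)=0$. It *jointly selects* the pair if $u_{r,i}u_{r,j}>0$.

## III. Grouping effect analysis

### A. One deflation step

**Lemma III.1.** *Under (5), suppose $\alpha_r>0$, and put $\gamma_r=c\lambda_r/\alpha_r$. Then*
$$M_rv_r=\lambda_r(s_r-cu_r).\tag{7}$$
*If stage $r$ jointly selects $i,j$, then the difference between rows $i$ and $j$ is multiplied by $-\gamma_r$ along $v_r$ and is unchanged orthogonally to $v_r$.*

*Proof.* We have $M_rv_r=(I-P_{u_r})M_{r-1}v_r$, so (3) gives (7). Since $s_{r,i}=s_{r,j}$, the inner product of the row difference with $v_r$ changes from $\alpha_r(u_{r,i}-u_{r,j})$ to $-c\lambda_r(u_{r,i}-u_{r,j})$. Rule (5) changes rows only by multiples of $v_r^{\rm T}$. ∎

Thus a step pulls rows apart when the L1 term $c\lambda_r$ makes up more than half of $d_r$. Also, if $\lambda_r>0$, a variable with weight above $2/c$ is left above the threshold $\lambda_r$, with its sign reversed.

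### B. Rank-one cross-covariance

Let $M_0=a_0h^{\rm T}$ with $\|h\|=1$, as happens when $q=1$ or the $Y$ variables are fully correlated. Under (6), and under (5) if $h\in\mathcal V$, every nonzero residual has rank one. While the algorithm runs, its weights follow the recursion
$$u_r\in\arg\max_{u\in\mathcal U}a_{r-1}^{\rm T}u,\qquad a_r=(I-P_{u_r})a_{r-1}.\tag{8}$$
This is matching pursuit [11] with dictionary $\mathcal U$. In this subsection, $\alpha_r$ and $\lambda_r$ are computed from $a_{r-1}$, so $a_r=\lambda_r(s_r-cu_r)$ when $\alpha_r>0$. The recursion stops exactly when $a_r=0$, and in particular when $\lambda_r=0$.

**Lemma III.2.** *Let $(u,\alpha,\lambda)$ and $(u',\alpha',\lambda')$ belong to consecutive stages of (8). Then $\lambda'\le\lambda$. If $\alpha'>0$, then*
$$\alpha'\le c\lambda\Big(1-\frac{2W'}{3c^2}\Big),\qquad W'=\sum_i(c|u_i'|-1)_+ .$$

*Proof.* Let $a$ be the residual between the two stages, and note that $\lambda>0$. If $\alpha>0$, put $w_i=c|u_i|$. Then $\sum w_i=\sum w_i^2=c^2$, selected entries have $|a_i|=\lambda|1-w_i|$, and the others have $|a_i|\le\lambda$. If $\alpha=0$, the selected entries have been set to zero, so $\|a\|_\infty\le\lambda$.

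In both cases, fewer than $c^2$ entries exceed $\lambda$ in magnitude. The Cauchy–Schwarz inequality and (2) give $\lambda'\le\lambda$.

Now let $\alpha'>0$, and define
$$t=1-\frac{\lambda'}{\lambda}\in[0,1],\qquad \theta=\frac{\alpha'}{c\lambda},\qquad z_i=\Big(\frac{|a_i|}{\lambda}-1+t\Big)_+ .$$
Then
$$\sum z_i^2=c^2\theta^2,\qquad \sum z_i\le c^2\theta,\qquad c|u_i'|=z_i/\theta.\tag{9}$$

Suppose first that $\alpha>0$. For every $i$,
$$z_i(z_i-t)\le w_i(w_i-t)-2(2-t)(w_i-1)_+.\tag{10}$$
There are three cases.

- If $w_i=0$, then $0\le z_i\le t$, so the left side is nonpositive.
- If $0<w_i\le1$, then $z_i=(t-w_i)_+$. Equality holds when $z_i>0$, and otherwise the right side is nonnegative.
- If $w_i>1$, then $z_i=(w_i-2+t)_+$ and the right side equals $(w_i-2+t)(w_i-2)$. Equality holds when $z_i>0$, and otherwise both factors are nonpositive.

Put $W=\sum(w_i-1)_+$. Summing (10) and using (9) gives
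$$c^2(1-\theta)(1+\theta-t)\ge2(2-t)W.$$
Hence $\theta\le1$, and then $2W\le c^2(1-\theta)$.

If $\alpha=0$, then all $z_i\le t$, so (9) gives $\theta\le1$, and the same bound holds with $W=0$. In both cases $\sum(z_i-1)_+\le W$.

Finally, $z_i-\theta=(1-\theta)z_i+\theta(z_i-1)$, so
$$W'=\frac1\theta\sum(z_i-\theta)_+\le c^2(1-\theta)+W\le\frac32c^2(1-\theta).\qquad∎$$

**Theorem III.3.** *Let $\delta=|a_{0,i}-a_{0,j}|/\|a_0\|\in(0,1]$. Let $r_1<r_2<\cdots$ be the stages of (8) that jointly select $i,j$ before the pair is first split, and put $g_k=|u_{r_k,i}-u_{r_k,j}|$. Then $g_1\ge\delta$ and*
$$g_k\le\Big(1-\frac{\max\{\varphi(c^2),\varphi(cg_{k+1})\}}{3c^2}\Big)g_{k+1}.\tag{11}$$
*If the recursion never stops, then:*

*(i) when $c^2$ is not an integer, the pair is split after at most $1+3c^2\log(1/\delta)/\varphi(c^2)$ joint selections;*

*(ii) when $c^2$ is an integer, either the pair is split, or the ratio of its smaller weight to its larger weight tends to zero along $r_k$.*

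*Proof.* A stage that selects neither variable leaves both entries unchanged. Joint selection of two unequal entries forces $\alpha_r>0$, and multiplies their difference by $-\gamma_r$. The difference therefore stays nonzero until the pair is split or the recursion stops. It also follows that
$$g_1=\frac{|a_{0,i}-a_{0,j}|}{\alpha_{r_1}}\ge\delta,\qquad \alpha_{r_{k+1}}g_{k+1}=c\lambda_{r_k}g_k.$$

Put $w_l=c|u_{r_{k+1},l}|$ and $W_{k+1}=\sum_l(w_l-1)_+$. Apply Lemma III.2 to stages $r_{k+1}-1$ and $r_{k+1}$. Since $\lambda_{r_{k+1}-1}\le\lambda_{r_k}$, we obtain
$$g_k\le\Big(1-\frac{2W_{k+1}}{3c^2}\Big)g_{k+1}.\tag{12}$$

If some $w_l>2$, then $2W_{k+1}>2$, and (11) follows. Otherwise, $\varphi(w_l)+w_l(w_l-1)=2(w_l-1)_+$ for every $l$, and so
$$2W_{k+1}=\sum_l\varphi(w_l)+e,\qquad e=c^2-\sum_lw_l\ge0.$$
The function $\varphi$ is even and periodic. It is also subadditive, because for $x,y\in[0,1]$,
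$$\varphi(x)+\varphi(y)-\varphi(x+y)=2\min\{xy,(1-x)(1-y)\}.$$
As $\varphi(e)\le e$, both $\varphi(c^2)$ and $\varphi(w_i-w_j)$ are at most $2W_{k+1}$. This proves (11).

The coordinate vectors lie in $\mathcal U$, so $\|a_r\|^2\le(1-1/p)\|a_{r-1}\|^2$ and $a_r\to0$. In an infinite run, a pair that is never split must therefore be jointly selected infinitely often. Since $g_k\le1$, inequality (11) gives (i).

For (ii), suppose the pair is never split. Then $g_k$ increases to a limit $g>0$, and (12) gives $W_k\to0$. Thus the weights are at most $1/c+o(1)$ in magnitude, so $cg\le1$. By (11), $\varphi(cg)=0$, so $cg=1$. The larger magnitude tends to $1/c$ and the smaller to zero. ∎

We next show that dominance by one variable is permanent.

**Theorem III.4.** *For every $c>2$ and $\varepsilon>0$, there is $\eta=\eta(c,\varepsilon)>0$ with the following property. If a stage of (8) has $\lambda_r>0$ and $|u_{r,i}|\ge1-\eta$, then the recursion never stops, and $|u_{r',i}|\ge1-\varepsilon$ for all $r'\ge r$, with alternating signs.*

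*Proof.* Put $\theta_0=(c-2)/(2c)$ and $B=c^2/\theta_0$. Decrease $\varepsilon$ until $c(1-\varepsilon)-2\ge c\theta_0$ and $c\sqrt{2\varepsilon}\le1/2$. Choose an integer $N$, and then $\eta\le\varepsilon$, such that
$$\sqrt{B/N}+c^2/N\le\varepsilon\theta_0,\qquad N\sqrt{2\eta}\le c-1.$$
At stage $r$, the other weights have total magnitude at least $c-1$, and each has magnitude at most $\sqrt{2\eta}$. We can therefore fix a set $J$ of $N$ selected variables other than $i$.

After a stage with threshold $\lambda$ and residual $a$, put $e_j=1-|a_j|/\lambda$. We prove by induction that
$$\lambda>0,\qquad |u_i|\ge1-\varepsilon,\qquad \max_{j\in J}e_j\le\tfrac12,\qquad \sum_{j\in J}e_j^2\le B.\tag{13}$$
The second condition implies $\alpha>0$, since all weights are below $1/c$ when $\alpha=0$. Hence each selected $j\neq i$ has $e_j=c|u_j|\le1/2$, and $e_j\ge0$ for all $j\ne i$. In particular, (13) holds at stage $r$.

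Assume (13), and use $t,\theta,z$ from Lemma III.2 for the next stage. We have $z_i=c|u_i|-2+t\ge c\theta_0$, so $\theta_0\le\theta\le1$. For $j\ne i$, we have $z_j=(t-e_j)_+\le t$. By (9),
$$Nt\le\sum_{j\in J}(e_j+z_j)\le\sqrt{NB}+c^2.$$
Thus $t\le\varepsilon\theta_0$ and $\lambda'>0$. Moreover,
$$1-u_i'^2=\frac{\sum_{j\ne i}z_j^2}{c^2\theta^2}\le\frac t{\theta_0}\le\varepsilon.$$

The members of $J$ selected at the new stage have $e_j'=c|u_j'|\le1/2$, and their squares sum to at most $tB$. The other members satisfy
$$0\le e_j'=\frac{e_j-t}{1-t}\le(1-t)e_j,$$
because $e_j\le1/2$. Hence $\sum_Je_j'^2\le(1-t)B+tB=B$, which completes the induction. The signs alternate by (7). ∎

The constant 2 cannot be lowered. If $c<2$ and $\eta$ is small, (7) places variable $i$ below all the other selected variables, so its next weight is small.

## IV. Grouping effect in high dimensions

We now study rule (5) for signals of any rank. Let $p\to\infty$ with $q,c,c_2$ fixed. The relevant variables form a fixed set $G=\{1,\dots,m\}$, and vectors on $G$ are padded with zeros. We scale $M_0$ so that the noise has size one, and assume:

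**(H)** The first $m$ rows of $M_0$ converge to a matrix $C$, and the other rows $\mu_j^{\rm T}$ satisfy $\max_{j>m}\|\mu_j\|\le1+o(1)$.

A unit vector $h\in\mathcal V$ is *crowded* if, for every $\varepsilon>0$, the number of $j>m$ with $|\mu_j^{\rm T}h|\ge1-\varepsilon$ tends to infinity. Section IV-D verifies these conditions for Gaussian data.

### A. The limit of one stage

We use the standard identity
$$\|S(a,t)\|=\max_{\|b\|\le1}\big(a^{\rm T}b-t\|b\|_1\big).\tag{14}$$
When the value is positive, the only maximizer is $S(a,t)/\|S(a,t)\|$. Define
$$F_C(b,h)=b^{\rm T}Ch-\|b\|_1,\qquad f(C)=\max_{\|b\|\le1,\ \|h\|\le1}F_C(b,h).$$
If $f(C)>0$, scaling shows that every maximizer consists of unit vectors.

**Lemma IV.1.** *Assume (H) and $f(C)>0$. Suppose every maximizer $(b,h)$ has $\|b\|_1<c$ and $h$ crowded. Then*
$$d_1\to c+f(C),\qquad \lambda_1\to1,\qquad \alpha_1\to f(C).$$
*Every subsequence has a further subsequence on which $(u_1,v_1)$ converges in Euclidean norm to a maximizer $(b,h)$. Along it, $M_1$ satisfies (H) with limit $C-(c+f(C))bh^{\rm T}$, and crowded vectors remain crowded.*

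*Proof.* Uniformly over feasible $(u,v)$, condition (H) gives
$$u^{\rm T}M_0v\le F_C(u_G,v)+c+o(1).\tag{15}$$

For a lower bound, take a maximizer $(b,h)$ and an integer $N>c^2$. Use the weights $(1-c^2/N)^{1/2}b$ on $G$. On $N$ other rows with $|\mu_j^{\rm T}h|\ge1-1/N$, use the weights $\operatorname{sign}(\mu_j^{\rm T}h)(c-\|b\|_1)/N$. This vector is feasible. Letting $p\to\infty$ and then $N\to\infty$ gives $\liminf d_1\ge c+f(C)$.

By (15), $d_1\to c+f(C)$, and every limit point of $(u_{1,G},v_1)$ is a maximizer. Thus $\|u_{1,G}\|\to1$, and the weights outside $G$ tend to zero in Euclidean norm. Rule (5) then changes the rows outside $G$ by $o(1)$ uniformly, which proves the claims about $M_1$.

Since every limit point of $v_1$ is crowded, (3) applied outside $G$ gives $\liminf\lambda_1\ge1$. Hence $\|u_1\|_1=c$ for large $p$. Since $\|b\|_1<c$, some variable outside $G$ is selected, and so $\limsup\lambda_1\le1$. Finally, $\alpha_1=d_1-c\lambda_1$. ∎

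The lemma explains the overshoot. Part of the L1 budget is spent on many small noise weights. They contribute to $d_1$ but have almost no Euclidean norm, so deflation subtracts their contribution from the relevant variables.

### B. Grouped signals

For a unit vector $b$, define
$$E(b)=\|S(cb,2)\|,\qquad T(b)=\frac{S(cb,2)}{E(b)}\quad\text{if }E(b)>0.$$
Thus $T$ soft-thresholds at $2/c$ and renormalizes.

Suppose $G$ consists of $K$ groups, each associated with its own direction in $Y$:
$$C=\sum_{k=1}^K\beta_kh_k^{\rm T}.$$
Here the $\beta_k$ have disjoint supports, and the $h_k$ are orthonormal and crowded. Put $A_k=\|S(\beta_k,1)\|$, $b_k=S(\beta_k,1)/A_k$ and $A_{K+1}=0$. We assume $A_1>\dots>A_K>0$ and $\|b_k\|_1<c$. To exclude ties, we also assume that each positive $E(b_k)$ differs from $A_l$ and $E(b_l)$ for all $l\neq k$.

**Theorem IV.2.** *Assume (H) with this $C$.*

*(i) If $\|b_k\|_\infty\le2/c$ for every $k$, then $(u_r,v_r)\to(b_r,h_r)$ for $r\le K$. Also, $d_{K+1}\to c$, the value given by noise alone.*

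*(ii) Otherwise, let $L$ be the first index with $\max_{k\le L}E(b_k)>A_{L+1}$, and let $(b_*,h_*)$ attain this maximum. Then $(u_r,v_r)\to(b_r,h_r)$ for $r\le L$, and for every $j\ge1$,*
$$u_{L+j}\to(-1)^jT^j(b_*),\qquad v_{L+j}\to h_*,\qquad d_{L+j}\to c+E\big(T^{j-1}(b_*)\big)>c.$$

*(iii) In case (ii), suppose $b_*$ has $m_*$ nonzero entries, and its two largest magnitudes have ratio $1-\delta$, with $0<\delta<1$. The first $j$ for which $T^j(b_*)$ has one nonzero entry satisfies*
$$\Big(\frac{c}{2\sqrt{m_*}}-1\Big)\log\frac1\delta\ \le\ j\ \le\ \Big\lceil\frac c2\log\frac1\delta\Big\rceil.$$
*Every later component converges to that single variable, with value $2c-2$.*

*Proof.* Call $\|S(\beta_k,1)\|$ the score of group $k$. For $\|h\|\le1$, put $t_k=h_k^{\rm T}h$. Then
$$\|S(Ch,1)\|^2=\sum_k\|S(t_k\beta_k,1)\|^2\le\sum_kt_k^2A_k^2,\qquad \sum_kt_k^2\le1.$$
By (14), if group $k$ alone has the largest score and that score is positive, then $\pm(b_k,h_k)$ are the only maximizers of $F_C$.

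Lemma IV.1 then replaces $\beta_k$ by $\beta_k'=\beta_k-(A_k+c)b_k$ and leaves the other groups unchanged. On the support of $b_k$, the new entries are $\operatorname{sign}(b_{k,i})(1-c|b_{k,i}|)$. Elsewhere they lie in $[-1,1]$. Therefore
$$S(\beta_k',1)=-S(cb_k,2).$$
The group now has score $E(b_k)$. If this is positive, its next weight vector is $-T(b_k)$. That vector has fewer than $c^2/4$ nonzero entries, so its L1 norm is below $c$, and the argument can be repeated.

In case (i), each group is visited once and its score becomes zero. Then (15), and the lower bound in Lemma IV.1 with $b=0$ and $h=h_1$, give $d_{K+1}\to c$.

In case (ii), groups $1,\dots,L$ are visited in order, after which $E(b_*)$ is the unique largest score. For a unit vector $b$ and $b'=T(b)$, identity (14) gives
$$E(b)=c\,b^{\rm T}b'-2\|b'\|_1\le c-2\|b'\|_1\le E(b').$$
So the score of this group never decreases, and it is chosen at every later stage.

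For (iii), induction shows that $T^j(b_*)$ is a positive multiple of $S(b_*,\tau_j)$, where
$$\tau_0=0,\qquad \tau_{j+1}=\tau_j+\frac2c\|S(b_*,\tau_j)\|.$$
Put $D_j=\|b_*\|_\infty-\tau_j>0$. Since $D_j\le\|S(b_*,\tau_j)\|\le\sqrt{m_*}D_j$,
$$(1-2\sqrt{m_*}/c)D_j\le D_{j+1}\le(1-2/c)D_j.$$
One entry remains exactly when $D_j\le\delta D_0$. The bounds follow from $x\le-\log(1-x)\le x/(1-x)$; the lower bound is trivial if $c\le2\sqrt{m_*}$. A coordinate vector is fixed by $T$ and has $E=c-2$. ∎

### C. Arbitrary signals

Amplification does not require orthogonal groups.

**Theorem IV.3.** *Assume (H), with every unit vector crowded and $c>2\sqrt m$. Let $C$ be any matrix with a row of norm greater than one.*

*(i) For every fixed $r$, the weights of $u_r$ outside $G$ tend to zero in Euclidean norm. For $r\ge2$, $\liminf d_r\ge2(c-\sqrt m)>c$.*

*(ii) Fix $\varepsilon\in(0,1]$ and $R$. For large $p$, all but at most $(2\|C\|_{\rm F}^2+c^2)/\varepsilon^2$ of the first $R$ stages have*
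$$\gamma_r>\frac{c}{c-2+\varepsilon}>1.$$

*Proof.* It suffices to prove the claims along a further subsequence of any subsequence. We have $f(C)>0$. As long as $f$ stays positive, Lemma IV.1 gives limits $(b_r,h_r)$ that maximize $F_{C_{r-1}}$, where $C_0=C$ and
$$\bar d_r=\lim d_r=c+f(C_{r-1}),\qquad C_r=C_{r-1}-\bar d_rb_rh_r^{\rm T}.$$

Put $\pi_r=c-\|b_r\|_1\in[c-\sqrt m,c-1]$. Then $b_r^{\rm T}C_rh_r=-\pi_r$. Evaluating $F_{C_r}$ at $(-b_r,h_r)$ gives $\bar d_{r+1}\ge2\pi_r>c$. So $f$ stays positive, and (i) follows.

Define $\Phi_r=\|C_r\|_{\rm F}^2-\bar d_{r+1}^2/2$. Since $c\le\bar d_{r+1}\le c+\|C_r\|_{\rm F}$, we have $\Phi_r\ge-c^2$ and $\Phi_0\le\|C\|_{\rm F}^2-c^2/2$. The identity $\|C_r\|_{\rm F}^2=\|C_{r-1}\|_{\rm F}^2-\bar d_r(\bar d_r-2\pi_r)$ gives
$$\Phi_{r-1}-\Phi_r=\tfrac12(\bar d_{r+1}-\bar d_r)^2+\bar d_r(\bar d_{r+1}-2\pi_r)\ge0.$$

By Lemma IV.1, $\gamma_r\to c/(\bar d_r-c)$. A stage that violates (ii) infinitely often therefore has $\bar d_r\ge2\pi_r+\varepsilon$. With $e=\bar d_{r+1}-2\pi_r\ge0$, it decreases $\Phi$ by at least $(\varepsilon-e)_+^2/2+e\ge\varepsilon^2/2$. The total decrease is at most $\|C\|_{\rm F}^2+c^2/2$. ∎

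The constant $c/(c-2)$ is optimal, since it is the limit of $\gamma_r$ after the collapse in Theorem IV.2.

### D. Gaussian data

Let the rows of $(X,Y)$ be independent copies of a centered Gaussian vector $(x,y)$. The coordinates of $x$ have unit variance, and those in $G$ may be arbitrarily correlated. The others are independent of each other and of $(x_G,y)$. Let $\operatorname{Cov}(y)$ be fixed with largest eigenvalue one, and let $n,p\to\infty$ with $\log p=o(n)$.

**Corollary IV.4.**

*(a) Weak signal. Let $\operatorname{Cov}(x_G,y)=\sigma_nC$, where $\sigma_n=\sqrt{2\log p/n}$. Then $X^{\rm T}Y/(n\sigma_n)$ satisfies (H) in probability, and every unit vector of $\mathcal V$ in the leading eigenspace of $\operatorname{Cov}(y)$ is crowded. Under their remaining assumptions, Theorems IV.2 and IV.3 hold in probability.*

*(b) Fixed signal. Let $q=1$ and $p\ge n$. Let $\operatorname{Cov}(x_G,y)$ be a fixed positive multiple of a unit vector $b$ with no zero entries and a unique largest magnitude. If $c>\max\{\|b\|_1,2/\|b\|_\infty\}$, then, taking $v_r=1$,*
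$$\sup_{r\ge1}\big\|u_r-(-1)^{r-1}T^{r-1}(b)\big\|\to0\quad\text{in probability}.$$

*(c) Pure noise. Let $q=1$, $m=0$ and $c>2$. For every $\varepsilon>0$, there is $R$ such that the following holds for large $p$ with probability at least $1-\varepsilon$: one variable $i$ has $|u_{r,i}|\ge1-\varepsilon$ for all $r\ge R$.*

The proof is in the Appendix.

## V. A deflation algorithm that keeps groups together

Rules (5) and (6) act on the variables, so they can change the distance between two of them. Partial least squares instead deflates by scores in sample space; see [12] for a sparse version. We use a variant that removes both scores from both data sets. Let $\Pi_r$ project onto the orthogonal complement of $\operatorname{span}\{Xu_l,Yv_l:l\le r\}$, with $\Pi_0=I$, and set
$$M_r=X^{\rm T}\Pi_rY.\tag{16}$$
Then $M_rv_l=0$ and $M_r^{\rm T}u_l=0$ for $l\le r$, so no component can be repeated.

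**Proposition V.1.** *Under (16), for all standardized data, all budgets and all $i,j$,*
$$\sum_r\alpha_r^2(u_{r,i}-u_{r,j})^2\le2\Lambda^2(1-\rho_{ij}).$$
*The corresponding bound holds for the $Y$ variables.*

*Proof.* The vectors $\omega_r=\Pi_{r-1}Yv_r$ are mutually orthogonal and have norm at most $\Lambda$. We have $\alpha_ru_r=S(X^{\rm T}\omega_r,\lambda_r)$, and soft-thresholding is 1-Lipschitz. Hence $\alpha_r|u_{r,i}-u_{r,j}|\le|(x_i-x_j)^{\rm T}\omega_r|$. Apply Bessel's inequality and $\|x_i-x_j\|^2=2(1-\rho_{ij})$. The argument is symmetric in $X$ and $Y$. ∎

## VI. Examples and discussion

### A. A group of three variables

Take $c=4$ in Corollary IV.4(b), with three relevant variables whose covariances with $y$ are proportional to $(1,0.99,0.98)$. Table I lists the limiting weights, computed from $T$. The first component recovers the group, and the fifth contains one of its members.

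**Table I.** Limiting weights under covariance deflation.

| Component | Variable 1 | Variable 2 | Variable 3 |
|---|---|---|---|
| 1 | 0.58 | 0.58 | 0.57 |
| 2 | −0.62 | −0.58 | −0.53 |
| 3 | 0.82 | 0.52 | 0.23 |
| 4 | −1.00 | −0.07 | 0 |
| 5 and later | ±1 | 0 | 0 |

Repetition can also hide true groups. In Theorem IV.2, a first group of size $m_1$ has $E(b_1)\ge c-2\sqrt{m_1}$. If $A_2<c-2\sqrt{m_1}$, no other group appears in the limiting sequence, although each would be recovered on its own.

### B. Small multipliers are not the cause

Let $c>2\sqrt2$ and $q=1$. Take centered orthonormal vectors $y,e$, and set $Y=y$ and
$$x_j=a_jy+(1-a_j^2)^{1/2}e,\qquad a=\tfrac13(2,\,2-\delta,\,1,\dots,1).$$
Then $\Lambda=1$ and $1-\rho_{12}=O(\delta^2)$. Apply Theorem IV.2 to $3a$. For large $p$, the first two weights differ by nearly one after $O(c\log(1/\delta))$ stages. Until then, every $\alpha_r$ exceeds $\min\{1,c-2\sqrt2\}/4$. Thus (4) fails at later stages by an arbitrarily large factor, even though the L2 constraint remains uniformly strongly active.

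### C. Imaging genetics data

The fit in [3, Tables II and S5] uses $c=4$. Its largest weight is $0.522$, at the *APOE* variant rs4420638, and exceeds $2/c$. By (7), covariance deflation leaves this variant with covariance about $-1.09\lambda_1$ along $v_1$. That is still the largest magnitude among the 1,542 variants. We have not computed later components for these data.

## VII. Conclusion

The grouping effect of the simplified SCCA does not survive the usual deflation. For rank-one data, both algorithms of [3] widen the gaps within a group. For orthogonal groups in high dimensions, covariance deflation repeats a group once a weight exceeds $2/c$, and reduces it to its strongest member. Deflation in sample space preserves the grouping bound.

Our results assume exact solutions and constant budgets, and Section IV keeps $q$ fixed. For arbitrary signals we proved amplification, but did not determine the final support.

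## Appendix: Proof of Corollary IV.4

In (a) and (b), we apply the deterministic theorems along almost surely convergent subsequences.

### A. Weak signal

The relevant rows of $X^{\rm T}Y/(n\sigma_n)$ equal $C+O_P(1/\sqrt{\log p})$. Given $Y$, the other rows are independent with law $N(0,\hat\Sigma/(2\log p))$, where $\hat\Sigma=Y^{\rm T}Y/n\to\operatorname{Cov}(y)$. The chi-square tail bound and a union bound give (H).

For a unit vector $h$ in the leading eigenspace and $0<\varepsilon<1$, the number of rows with $|\mu_j^{\rm T}h|\ge1-\varepsilon$ is conditionally binomial. Its mean is $p^{1-(1-\varepsilon)^2+o_P(1)}\to\infty$. Since the rows are bounded, it suffices to check countably many $h$ and $\varepsilon$. ∎

### B. Fixed signal

Put $a_0=X^{\rm T}Y/n$. Its entries on $G$ converge to a positive multiple of $b$, and $t=\max_{j>m}|a_{0,j}|\to0$. Also, $\|a_0\|_1$ has order $p/\sqrt n$ and $\|a_0\|=O_P(\sqrt{p/n})$, so $\lambda_1>0$ with probability tending to one.

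Since $\|b\|_1<c$, definition (2) gives $\lambda_1\le t$ eventually. Thus $\alpha_1$ stays away from zero, and the weights outside $G$ tend to zero uniformly. Their L1 norm is bounded, so their Euclidean norm tends to zero, and $u_1\to b$.

Their L1 norm then tends to $c-\|b\|_1>0$, so the number of nonzero weights diverges. By (7), $a_1/\lambda_1$ satisfies (H) with $C=\operatorname{sign}(b)-cb$, and $h=1$ is crowded. Here $S(C,1)=-S(cb,2)$.

Theorem IV.2 now gives the limit of each fixed stage, and Lemma IV.1 shows that its threshold is positive. After finitely many stages the limit is a signed coordinate vector. Theorem III.4 controls all later stages at once. ∎

### C. Pure noise

Condition on $Y$ and rescale, so that the entries of $a_0$ are independent standard normal variables. Recursion (8) commutes with permutations and sign changes, so we replace the entries by their magnitudes in decreasing order.

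We use the classical representation of order statistics [13, Ch. 4]. Let $\Gamma_k$ be the partial sums of independent standard exponentials, and let $Q$ be the upper quantile function of $|N(0,1)|$. We may take $a_{0,k}=Q(\Gamma_k/\Gamma_{p+1})$. Put $\ell=\sqrt{2\log p}$ and $\xi_k=-\log\Gamma_k$. Almost surely, for every $k$,
$$a_{0,k}/\ell\to1,\qquad \ell(a_{0,k}-a_{0,k+1})\to\xi_k-\xi_{k+1}=Z_k/k,$$
where the $Z_k$ are independent standard exponentials.

*Blocks.* Lower a threshold $t$ until the excesses $(\xi_k-t)_+$ have L1-to-L2 ratio $c$. This determines $t$ uniquely: the ratio increases strictly once two entries are positive, and it tends to infinity. The indices above $t$ form the first block, and their normalized excesses form its weight vector $b$. Delete the block and repeat.

Finitely many $\xi_k$ have a joint density. Hence, almost surely, no threshold equals a $\xi_k$ and no weight equals $2/c$. For the latter claim, note that on a given block of size $k>c^2>4$, the vector $b$ is an affine image of the centered and normalized $\xi$ values. That vector has a density on a sphere of dimension $k-2$.

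By continuity, for large $p$ the first stage selects the first block, with weights tending to $b$. If $\|b\|_\infty<2/c$, then (7) reduces its entries to at most $(1-\eta)\ell$ in magnitude, for some $\eta>0$. The next stage therefore selects the next block. This continues up to the first block with $\|b\|_\infty>2/c$.

*Such a block exists almost surely.* Whether a block ends at index $k$ depends only on $Z_1,\dots,Z_k$. Given this event, the event
$$Z_{k+1}\ge N(Z_{k+2}+\dots+Z_{k+N})$$
has a positive probability that depends only on $N$. When it occurs, the $N$ points after $\xi_{k+1}$ lie within $g/N$ of one another, where $g=\xi_{k+1}-\xi_{k+2}$.

Let $e$ be the second largest excess in the next block, and let $\alpha\ge g$ be the Euclidean norm of its excesses. Then $c\alpha\ge Ne-g$, so $e/\alpha\le(c+1)/N$ and
$$\|b\|_\infty^2\ge1-c(c+1)/N.$$
For a large fixed $N$, this exceeds $4/c^2$. Each new block thus has a conditional probability of success bounded away from zero.

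*Capture.* After the first such block is deflated, the residual divided by $\ell$ satisfies (H), with that block as $G$ and $C=\mathbf 1-cb$. The later order statistics make $h=1$ crowded, and $b$ has a unique largest entry. By Theorem IV.2, the components converge to one variable from an almost surely finite stage that does not depend on $p$. Theorem III.4 makes this permanent. Choose $R$ so that this stage is at most $R$ with probability greater than $1-\varepsilon$. ∎
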